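# Subsampled cubic regularization when only function values are accurate: the optimal oracle complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the cost of finding an $\epsilon$-stationary point of an average of $d$ functions on $\mathbb R^n$ with $L$-Lipschitz Hessians when the sampling error is controlled in function values only. Suppose that the component values have variance at most $\nu^2$ and that the initial gap is at most $\Delta$. Between the noise-free and full-sum regimes, and for $n$ at least polylogarithmic, the optimal number of component evaluations is
$$\tilde\Theta\left((L\nu^2m)^{2/3}\epsilon^{-2}+L\Delta\nu\sqrt m\,\epsilon^{-3}\right),\qquad m=\min\{n,d\}.$$
A subsampled cubic regularization method attains this bound and returns an approximate second-order stationary point of the full sum. The lower bound applies to all randomized methods. We obtain matching bounds for every noise level and every moment of order greater than $4/3$, and show that a first moment already gives the rate $\epsilon^{-3}$.

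## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x):=\frac1d\sum_{i=1}^d f_i(x), \tag{1}$$
where the $f_i$ are twice differentiable and possibly nonconvex, and the starting point satisfies $f(x_0)-\inf f\le\Delta$.

For large $d$, the Cubic Regularization Method (CRM) [13] is run on averages $f_{\mathcal G}$ over subsamples $\mathcal G$. Most analyses require the sampled derivatives to be accurate; see [4, 10, 15, 21]. Gonçalves [9] asks only that the errors $|f_{\mathcal G_t}-f|$ at the iterates be summable, and proves a bound of $\mathcal O(\epsilon^{-3/2})$ iterations.

This leaves two questions open. First, the conclusion in [9] concerns $\nabla f_{\mathcal G_t}$, and the passage to $\nabla f$ uses an additional hypothesis on gradients [9, Remark 2.8]. Can accuracy of values alone give stationarity of $f$? Second, an evaluation of $f_{\mathcal G}$ is counted once, whatever the size of $\mathcal G$. How many components must actually be evaluated?

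Control at the iterates alone cannot suffice. For $f_1=\|x\|^2$, $f_2=\|x\|^2+2\langle a,x\rangle$, $\mathcal G_t=\{1\}$ and $x_t=0$, all the errors vanish although $\nabla f(x_t)=a$. We therefore bound a moment of the error at each point. Write $e_i:=f_i-f$, let $\mathbb E_i$ and $\mathbb P_i$ refer to a uniformly random index, and fix $q\in[1,\infty]$.

**(A1)** Each $\nabla^2f_i$ is $L$-Lipschitz continuous.

**(A2)** $(\mathbb E_i|e_i(x)|^q)^{1/q}\le\nu$ for all $x\in\mathbb R^n$, with a maximum over $i$ if $q=\infty$.

Condition (A1) is the standing assumption of [9]. No bound is imposed on the gradients, the Hessians, or their variances. A *call of the oracle* returns $f_i(x)$, $\nabla f_i(x)$ and $\nabla^2f_i(x)$ for one chosen pair $(i,x)$. Define
$$m:=\min\{n,d,d^{2/q}\},\quad V:=\frac{\nu\sqrt{Lm}}{\epsilon^{3/2}},\quad U:=\min\{1+V,\,d^{3/4}\},\quad K:=\frac{\Delta\sqrt L}{\epsilon^{3/2}}. \tag{2}$$

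Theorems 2.4 and 3.1 show that, for $q>4/3$ and $n$ at least polylogarithmic in $U$ and $K$, the optimal number of calls needed to find $x$ with $\|\nabla f(x)\|\le\epsilon$ is
$$\tilde\Theta\big(U^{4/3}+UK\big). \tag{3}$$
The tilde hides powers of $\log(2+n+U+K)$. When $1\le V\le d^{3/4}$, this is
$$\tilde\Theta\left(\frac{(L\nu^2m)^{2/3}}{\epsilon^2}+\frac{L\Delta\nu\sqrt m}{\epsilon^3}\right).$$
For $1\le q\le4/3$, formula (3) still holds whenever $\Delta\ge\nu\sqrt m$.

Thus accuracy of values gives the rate $\epsilon^{-3}$ with no dependence on $d$, at the price of a factor $\sqrt n$ that no method can avoid when $d$ is large. If $q=2$, $n\ge d$ and $\epsilon$ is fixed, the optimal cost grows like $d^{2/3}$. The upper bound rests on the inequality
$$\mathbb E_i\|\nabla e_i(x)-\nabla e_i(y)\|^2\le C\,L\nu\sqrt m\,\|x-y\|, \tag{4}$$
which holds even for $q=1$.

The closest earlier results use other noise models. With bounded gradient noise, the rate $\epsilon^{-3}$ is attainable and optimal [1, 2, 8], also when samples can be revisited [6]. Those lower bounds use a dimension polynomial in $1/\epsilon$. With no noise assumption, upper bounds appear in [16, 22], lower bounds in [7], and matching bounds in [19]. This is the regime $U=d^{3/4}$ of (3), whose rate is not new. To our knowledge, the complexity under (A2), its dependence on $m$, and (4) are new.

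Section 2 states the method and proves the upper bound. Section 3 proves the lower bound, and Section 4 lists what remains open.

## 2 Subsampled cubic regularization method

Replacing $f_i(x)$ by $\sqrt L\,\epsilon^{-3/2}f_i(x_0+\sqrt{\epsilon/L}\,x)$, we assume from now on that
$$L=\epsilon=1,\qquad x_0=0,\qquad \Delta=K,\qquad \nu\sqrt m=V.$$
The letter $C$ denotes constants depending only on $q$. Subsamples are drawn independently, uniformly and with replacement. For a sufficiently large constant $C_1=C_1(q)$, set
$$r=\frac13,\quad \delta_g=\frac{r^2}{12},\quad \delta_H=\frac r6,\quad \ell=\lceil C_1\log(2+n+U+K)\rceil,\quad \varsigma=C_1U^{1/3}.$$
Let $M=U^{4/3}$ if $q>4/3$, and $M=\min\{d,U^2\}$ otherwise.

The method works with components $\tilde f_i$ whose average is $f$, and uses two routines.

- $\mathrm{Mean}(\varphi_i;b)$ averages the vectors $\varphi_i$ over each of $\ell$ subsamples of size $\lceil b\rceil$. It returns an average that lies within $2\delta_g/(3\ell)$ of more than half of the averages, or any of them if none does.
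- $\mathrm{Refine}(x,H,a)$ draws a subsample $\mathcal H$ of size $b_H=\lceil\ell(16\varsigma/\delta_H)^2\rceil$ and returns
$$H+\frac1{b_H}\sum_{i\in\mathcal H}\mathrm{clip}\big(\nabla^2\tilde f_i(x)-H\big).$$
Here clip projects each eigenvalue onto $[-\rho,\rho]$, with $\rho=(\varsigma+a)\sqrt{b_H/\ell}$.

**Algorithm 1.**

**Step 0.** If $1+V\le d^{3/4}$ (Case I), the whole run is one epoch. Otherwise (Case II), a new epoch starts every $\lceil d^{1/4}\rceil$ iterations. Set $t:=0$.

**Step 1.** If $t$ starts an epoch, set $t_0:=t$ and proceed as follows.

- In Case I, let $\tilde f_i=f_i$. Set $g_t=\nabla f(x_t)$ if $M=d$, and $g_t=\mathrm{Mean}(\nabla f_i(x_t);C_1\ell^3M)$ otherwise.
- In Case II, evaluate all components at $x_t$. Set $g_t=\nabla f(x_t)$ and $\tilde f_i(x)=f_i(x)-\frac12\langle\nabla^2e_i(x_t)x,x\rangle$.

If $t$ does not start an epoch, let $2^a$ be the largest power of two dividing $t-t_0$, put $t'=t-2^a$, and set
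$$g_t=g_{t'}+\mathrm{Mean}\big(\nabla\tilde f_i(x_t)-\nabla\tilde f_i(x_{t'});\,C_1\ell^2U2^a\big).$$

**Step 2.** If $t\ge1$, set $H_t=\mathrm{Refine}(x_t,H_{t-1},7\delta_H)$. If $t=0$, start with $H_0=\nabla^2\tilde f_i(x_0)$ for a random $i$ and $a=5\sqrt n\,\varsigma$. While $a>\delta_H$, replace $H_0$ by $\mathrm{Refine}(x_0,H_0,a)$ and then $a$ by $\delta_H/4+a/72$.

**Step 3.** Compute a global minimizer $s_t$ of
$$\langle g_t,s\rangle+\tfrac12\langle H_ts,s\rangle+\tfrac13\|s\|^3 .$$
If $\|s_t\|\le r$ or $t\ge162K$, return $x_t+s_t$. Otherwise set $x_{t+1}=x_t+rs_t/\|s_t\|$ and $t:=t+1$, and go to Step 1.

The estimators use known devices. (i) Gradient differences are used in [8], and their binary organization in [3, 6]. (ii) Mean is the median trick of [12]. (iii) Spectral truncation with repeated recentering follows [11]. (iv) The quadratic correction in Case II follows [16, 22].

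These devices apply under (A2) because of the following averaged inequality of Landau–Kolmogorov type.

**Lemma 2.1.** *Let $\bar q=\min\{q,2\}$. For all $x,y\in\mathbb R^n$ and $\lambda>0$,*
$$\mathbb P_i(\|\nabla e_i(x)\|\ge\lambda)\le(8V\lambda^{-3/2})^{\bar q}, \tag{5}$$
$$\big\|\mathbb E_i(\nabla^2e_i(x))^2\big\|\le CV^{2/3},\qquad \mathbb E_i\|\nabla e_i(x)-\nabla e_i(y)\|^2\le CV\|x-y\|. \tag{6}$$

*Proof.* Each $\nabla^2e_i$ is $2$-Lipschitz. Write $\lambda=4\rho^2$ and suppose that $\|\nabla e_i(x)\|\ge\lambda$. Let $S$ be a subspace of dimension $k$ containing $\nabla e_i(x)$, and let $u\sim N(0,I_S/k)$. The function
$$R(u)=\tfrac12\big[e_i(x+\rho u)-e_i(x-\rho u)\big]-\rho\langle\nabla e_i(x),u\rangle$$
is odd, and Taylor's formula gives $\|\nabla R(u)\|\le\rho^3\|u\|^2$. By the Gaussian Poincaré inequality, $\mathbb E_uR^2\le\rho^6\,\mathbb E_u\|u\|^4/k\le3\rho^6/k$. Since $u$ is symmetric,
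$$\mathbb E_u|e_i(x+\rho u)|\ge\frac{\sqrt{2/\pi}\,\rho\|\nabla e_i(x)\|-\sqrt3\rho^3}{\sqrt k}>\frac{\rho^3}{\sqrt k}. \tag{7}$$

If $m=\min\{n,d\}$, take for $S$ the span of all the $\nabla e_i(x)$, so that $k\le m$. By Jensen's inequality and (A2), $\mathbb E_i(\mathbb E_u|e_i(x+\rho u)|)^{\bar q}\le\nu^{\bar q}$. Markov's inequality and (7) now give (5).

Otherwise $m=d^{2/q}$, and (A2) gives $|e_i|\le\nu d^{1/q}=V$ everywhere. By (7) with $k=1$, the event in (5) is empty unless $V>\rho^3$, in which case the right-hand side of (5) exceeds one. This proves (5). As probabilities are at most one, (5) also holds with exponent $1$.

For a unit vector $v$ and any $\rho>0$,
$$\|\nabla^2e_i(x)v\|\le\frac{\|\nabla e_i(x+\rho v)\|+\|\nabla e_i(x-\rho v)\|}{2\rho}+\rho .$$
If the left-hand side is at least $5\rho$, one of the two gradients has norm at least $4\rho^2$. Hence
$$\mathbb P_i(\|\nabla^2e_i(x)v\|\ge\lambda)\le\min\{1,\,250V\lambda^{-3}\}. \tag{8}$$
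Integration gives $\mathbb E_i\|\nabla^2e_i(x)v\|^2\le CV^{2/3}$, which is the first bound in (6).

Finally, let $D=\|x-y\|>0$ and $Z_i=\|\nabla e_i(x)-\nabla e_i(y)\|$. By (5), $\mathbb P_i(Z_i\ge\lambda)\le CV\lambda^{-3/2}$. Also $Z_i\le\|\nabla^2e_i(y)(x-y)\|+D^2$, so (8) gives $\mathbb P_i(Z_i\ge\lambda)\le CVD^3\lambda^{-3}$ for $\lambda\ge2D^2$. Therefore
$$\mathbb E_iZ_i^2\le CV\int_0^{2D^2}\lambda^{-1/2}\,d\lambda+CVD^3\int_{2D^2}^\infty\lambda^{-2}\,d\lambda\le CVD. \qquad\square$$

For $x,y$ in the convex hull of the iterates of an epoch, the errors $\tilde e_i=\tilde f_i-f$ satisfy
$$\big\|\mathbb E_i(\nabla^2\tilde e_i(x))^2\big\|\le\varsigma^2,\qquad \mathbb E_i\|\nabla\tilde e_i(x)-\nabla\tilde e_i(y)\|^2\le CU\|x-y\|. \tag{9}$$
In Case I this is (6). In Case II the hull has diameter at most $CU^{1/3}$. On it, $\|\nabla^2\tilde e_i(x)\|\le2\|x-x_{t_0}\|\le CU^{1/3}$, which gives both bounds.

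We next analyze the two routines.

**Lemma 2.2.** *The following statements hold conditionally on the past.*

*(a) Each use of* Mean *in Algorithm 1 has error at most $\delta_g/\ell$ with probability at least $1-e^{-\ell/8}$.*

*(b) If $\|H-\nabla^2f(x_t)\|\le a$, then $\mathrm{Refine}(x_t,H,a)$ has error at most $\delta_H/4+a/72$ with probability at least $1-2ne^{-\ell}$.*

*Proof.* (a) Let $\delta=\delta_g/(3\ell)$. It suffices to show that one subsample average has error at most $\delta$ with probability at least $3/4$. Hoeffding's inequality then shows that, with the stated probability, more than half of the averages do. The returned average is within $2\delta$ of one of these.

For gradient differences, use (9), $\|x_t-x_{t'}\|\le2^a$ and Chebyshev's inequality. For $g_0$ with $q>4/3$, integration of (5) gives $\mathbb E_i\|\nabla e_i(x_0)\|^2\le CV^{4/3}$, and Chebyshev's inequality applies again.

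For $g_0$ with $q\le4/3$ and $M<d$, the sample size is $b\ge C_1\ell^3U^2$. Replace by zero the vectors $\nabla e_i(x_0)$ of norm greater than $\lambda=\delta b$. By (5), this changes the sample with probability at most $8bV\lambda^{-3/2}$. The truncated vector has a mean of norm at most $CV\lambda^{-1/2}$, and its sample average has variance at most $CV\lambda^{1/2}/b$. These three quantities are at most $CC_1^{-1/2}$ times $1$, $\delta$ and $\delta^2$, respectively. The claim follows for large $C_1$.

(b) Put $Y_i=\nabla^2\tilde f_i(x_t)-H$ and $s=\varsigma+a$. By (9), $\|\mathbb E_iY_i^2\|\le s^2$. Moreover,
$$-\frac{Y_i^2}{4\rho}\preceq Y_i-\mathrm{clip}\,Y_i\preceq\frac{Y_i^2}{4\rho},\qquad(\mathrm{clip}\,Y_i)^2\preceq Y_i^2,$$
so the bias is at most $s^2/(4\rho)$.

We use the matrix Bernstein inequality [17]. For independent centered symmetric $n\times n$ matrices with $\|X_j\|\le R$ and $\|\sum\mathbb EX_j^2\|\le v$, it gives $\|\sum X_j\|\le\sqrt{2v\ell}+2R\ell/3$ with probability at least $1-2ne^{-\ell}$. Take $R=2\rho/b_H$ and $v=s^2/b_H$. The total error is then at most
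$$4s\sqrt{\ell/b_H}\le\frac{(\varsigma+a)\delta_H}{4\varsigma}\le\frac{\delta_H}4+\frac a{72}. \qquad\square$$

**Lemma 2.3.** *Suppose that*
$$\|g_t-\nabla f(x_t)\|\le\delta_g,\qquad\|H_t-\nabla^2f(x_t)\|\le\delta_H. \tag{10}$$
*If $\|s_t\|>r$, then $f(x_t+rs_t/\|s_t\|)\le f(x_t)-1/162$. Otherwise, $\|\nabla f(x_t+s_t)\|\le1$ and $\nabla^2f(x_t+s_t)\succeq-I$.*

*Proof.* A global minimizer of the cubic model satisfies $g_t=-Gs_t$ with $G:=H_t+\|s_t\|I\succeq0$; see [13]. If $\theta:=r/\|s_t\|<1$, then
$$\theta\langle g_t,s_t\rangle+\frac{\theta^2}2\langle H_ts_t,s_t\rangle=-\Big(\theta-\frac{\theta^2}2\Big)\langle Gs_t,s_t\rangle-\frac{r^2\|s_t\|}2\le-\frac{r^3}2 .$$
By (A1) and (10), the change in $f$ is at most
$$-\frac{r^3}2+\delta_gr+\frac{\delta_Hr^2}2+\frac{r^3}6=-\frac{r^3}6=-\frac1{162}.$$
If $\|s_t\|\le r$, then $\|\nabla f(x_t+s_t)\|\le r^2+\delta_g+\delta_Hr+r^2/2\le1$ and $\nabla^2f(x_t+s_t)\succeq-(2r+\delta_H)I\succeq-I$. $\square$

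**Theorem 2.4 (Upper bound).** *Assume (A1) and (A2) with $q\in[1,\infty]$. Algorithm 1 makes at most $C\ell^4(M+UK)$ calls of the oracle. With probability at least $9/10$, its output $x$ satisfies, in the original units,*
$$\|\nabla f(x)\|\le\epsilon,\qquad\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{L\epsilon}.$$

*Proof.* By (9), $\mathbb E_i\|\nabla^2\tilde e_i(x_0)\|^2\le n\varsigma^2$. Hence the starting matrix in Step 2 has error at most $5\sqrt n\,\varsigma$ with probability at least $24/25$. The two routines are used at most $C(K+\ell)$ times. By a union bound, with probability at least $9/10$ the starting matrix is accurate and all the conclusions of Lemma 2.2 hold.

On this event, (10) holds for every $t$. Indeed, $g_t$ is a sum of at most $\ell$ estimates, each with error at most $\delta_g/\ell$. For the Hessians, use induction and $\|H_{t-1}-\nabla^2f(x_t)\|\le\delta_H+r=7\delta_H$. By Lemma 2.3, an iteration with $\|s_t\|>r$ must have $t+1\le162K$. The method therefore stops with $\|s_t\|\le r$, and its output has the stated properties.

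It remains to count calls. The first gradient in Case I costs at most $C\ell^4M$. Each power $2^a$ occurs at most $C(1+K)2^{-a}$ times in Step 1 and costs $C\ell^3U2^a$ each time. Since at most $\ell$ powers occur, the differences cost $C\ell^4U(1+K)$. Step 2 costs $C\ell U^{2/3}(\ell+K)$. In Case II, the full evaluations cost $Cd(1+Kd^{-1/4})=C(M+UK)$. Since $U\le M$, the bound follows. $\square$

## 3 Lower complexity bound

A method may choose indices and points adaptively and at random, revisit components, and return a point that it has not queried.

**Theorem 3.1 (Lower bound).** *For every $q\in[1,\infty]$ there is $C$ such that the following holds with $\Lambda=C\log^C(2+U+K)$. Let $n\ge\Lambda$, and consider a method that makes at most $(U^{4/3}+UK)/\Lambda$ calls. Then there is a problem satisfying (A1), (A2) and $f(x_0)-\inf f\le\Delta$ on which its output has $\|\nabla f(x)\|>\epsilon$ with probability at least $9/10$.*

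As in [2, 5], the method will have to discover hidden directions in order. As in [14], each direction is spread over many components. To obtain the factor $\sqrt m$, every direction must occupy almost all the available dimensions, so coordinates have to be reused. Lower bounds in logarithmic dimension for an exact oracle appear in [20]. Here we reuse coordinates by means of a multiscale curve and a periodic auxiliary variable.

It suffices to treat $q\ge2$. For $q<2$ the value of $m$ is the same as for $q=2$, and (A2) is weaker.

Fix integers $T,k\ge1$, a number $B\in\{0\}\cup[1,\infty)$, and an integer $d_0\ge\max\{1,B^2\}$. Until the proof of the theorem, there are $d_0$ components, and $\Lambda$ denotes varying quantities of the form $C\log^C(2+B+T)$. Let $\chi$ be a smooth radial nonincreasing cutoff, equal to $1$ on $\|y\|\le1$ and to $0$ on $\|y\|\ge2$. All cutoff profiles are fixed independently of the dimension.

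### 3.1 A hidden curve

Take independent vectors $\xi_j,\xi_{i,j}\sim N(0,I_k/k)$ and define, for $1\le j\le6T$,
$$z_{i,j}=\frac{\xi_j+B\xi_{i,j}}{\sqrt{1+B^2/d_0}},\qquad w_j=\frac1{d_0}\sum_{i=1}^{d_0}z_{i,j}\sim N(0,I_k/k).$$
For all other integers $j$, let $z_{i,j}=w_j$ be a fixed unit vector.

Let $I=\lceil\log_2(T+1)\rceil$. A point $u$ consists of a scalar $u_0$ and *slots* $u_{l,c}\in\mathbb R^k$, for $0\le l\le I$ and $c\in\mathbb Z/16\mathbb Z$. Choose smooth functions $\alpha,\beta:\mathbb R\to[0,1]$ such that $\alpha$ is supported in $[1,6]$ and equals $1$ on $[2,5]$, while $\beta$ is supported in $[2,5]$ and equals $1$ on $[3,4]$. Define the curve $\gamma$ by
$$\gamma(\tau)_0=\frac\tau\varrho,\qquad\gamma(\tau)_{l,c}=\frac{2^l}\varrho\sum_{j\equiv c\ (\mathrm{mod}\ 16)}\alpha(2^{-l}\tau-j)\,w_{j2^l}.$$
Each level has at most five nonzero terms. We can therefore choose $\varrho=C(I+1)$ so that $\|\gamma'\|\le1/70$ whenever all $\|w_j\|\le2$.

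Define $\gamma_i$ in the same way with $z_{i,j}$ in place of $w_j$, and put
$$\mu(t)=\gamma(t+7)-\gamma(t),\qquad\mu_i(t)=\gamma_i(t+7)-\gamma_i(t).$$
Then $\mu=\mathbb E_i\mu_i$. Each slot of $\mu(t)$ involves at most one hidden vector, with a bounded coefficient. Let $\omega(t)$ be the value that $\|\mu(t)\|^2$ takes when all $\|w_j\|=1$. The function $\omega$ is deterministic.

We now measure progress along the curve. Let $\psi:\mathbb R\to[-1,6T+2]$ be smooth and nondecreasing, with uniformly bounded derivatives, and equal to the identity on $[0,6T+1]$. Set $\tau(u)=\psi(\varrho u_0)$ and
$$\kappa(u)=\sum_{l=0}^I\sum_{j\in\mathbb Z}2^l\beta(2^{-l}\tau(u)-j)\Big[1-\chi\big(8(\varrho2^{-l}u_{l,j}-w_{j2^l})\big)\Big],$$
$$p(u)=\psi\big(\tau(u)-6-12\kappa(u)\big).$$

Say that $u$ *misses* $j$ if $\|\varrho2^{-l}u_{l,c}-w_j\|>1/4$ for every slot. For an integer $0\le J\le6T$, let $p_J$ be obtained from $p$ by replacing $\chi(\cdot)$ with $0$ in all terms with $j2^l>J$. Among the random vectors, $p_J$ depends only on $w_1,\dots,w_J$.

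**Lemma 3.2.** *(a) The derivatives of $p$ of orders $1,2,3$ are bounded by $\Lambda$. Moreover, $p(\gamma(t+7))=t+1$ for $-1\le t\le6T-6$.*

*(b) We have $p_J\le J$ everywhere, and $p=p_J$ near every point that misses $J+1,\dots,6T$.*

*Proof.* (a) At each point, only $C(I+1)$ terms of $\kappa$ are active. A derivative of order $a\ge1$ of a term of level $l$ is at most $C\varrho^a2^{l(1-a)}$. If $u=\gamma(\tau)$ with $0\le\tau\le6T+1$, then $\tau(u)=\tau$. Every term with $\beta\ne0$ then has $\alpha=1$, so its bracket vanishes and $\kappa(u)=0$.

(b) Write $\tau=\tau(u)$. If $\tau-6\le J$, the inequality is immediate. Otherwise choose $l\le I$ with $6\cdot2^l\le\tau-J<12\cdot2^l$, and $j$ with $2^{-l}\tau-j\in[3,4]$. Then $j2^l>J$, so this term contributes $2^l$ to the modified $\kappa$. Since $\tau-12\cdot2^l<J$, we get $p_J(u)\le J$. The last claim holds because every active term has $j2^l\le\tau-2\le6T$, and missing is an open condition. $\square$

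### 3.2 The hard functions

Write $[y]=\sqrt{1+\|y\|^2}$ and $W(u)=[u-\gamma(p(u))]$, and define
$$P_0(u,v)=-20p(u)+2W(u)+[u-v].$$
By Lemma 3.2, there is a deterministic $A$ with $2\le A\le\Lambda$ such that $P_0$ is $A$-Lipschitz in its first argument whenever all $\|w_j\|\le2$. Put $\eta=1/(2A)$ and $\delta=1/(2A^2)$.

Let $\mathcal E$ be the event that, for all $i$, all $1\le j\le6T$ and all unit vectors $y$,
$$\big|\|w_j\|^2-1\big|\le\delta,\qquad\|\xi_{i,j}\|\le2,\qquad(\mathbb E_i|\langle y,\xi_{i,j}\rangle|^q)^{1/q}\le C\big(d_0^{-1/q}+k^{-1/2}\big). \tag{11}$$
We assume that $k\ge\Lambda+C\log d_0$, with sufficiently large constants. Then $\mathbb P(\mathcal E)\ge0.95$.

Indeed, the first two conditions follow from chi-squared tail bounds, and the second implies the third if $q=\infty$. For $2\le q<\infty$, Chevet's inequality [18, Section 8.7] bounds the expected $\ell_2\to\ell_q$ norm of a standard Gaussian $d_0\times k$ matrix by $C(\sqrt k+d_0^{1/q})$. This norm is a $1$-Lipschitz function of the entries, so it exceeds its mean by $\sqrt k$ with probability at most $e^{-k/2}$.

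On $\mathcal E$ we have $\|\mu\|\le1/10$ and $|\omega-\|\mu\|^2|\le\delta$.

Let $h$ be a smooth radial function that vanishes on $\|y\|\le1/2$, with radial derivative in $[0,1]$ and equal to $1$ on $\|y\|\ge1$. Define
$$Q(y,t)=\chi(y)\big(\|y\|^2-2\langle y,\mu(t)\rangle+\omega(t)\big)+9(1-\chi(y))+h(y). \tag{12}$$
With $t=p(u)$, set
$$P_1(u,v)=-20t+W(u)+Q(v-\gamma(t),t)-10,$$
$$P_2(u,v)=-20t+W(u)+A^2Q(v-\gamma(t),t)-12.$$
Extend the sequence to all $a\in\mathbb Z$ by $P_{a+3}(u,v)=P_a(v,u)$.

Let $\phi:[0,1]\to[0,1]$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ near $1$. For $s\in[a,a+1]$, put
$$F(u,v,s)=P_a+\phi(s-a)\,(P_{a+1}-P_a+1)-(s-a). \tag{13}$$
Near an integer $a$, both adjacent formulas equal $P_a-(s-a)$. Hence $F$ is smooth, and it is periodic in $s$. As $s$ increases, $u$ and $v$ take turns pulling each other forward along $\gamma$.

Finally, let $F_i$ be obtained from $F$ by replacing $\mu$ with $\mu_i$ in (12), and nowhere else. Then $F=\mathbb E_iF_i$.

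**Lemma 3.3.** *On $\mathcal E$, if $p(u),p(v)\le6T-6$, then $\|\nabla F(u,v,s)\|>\eta$ for every $s$.*

*Proof.* Considering $\|y\|\le2$ and $\|y\|\ge2$ separately in (12), we obtain
$$\min\{\|y-\mu\|^2,\|y-\mu\|\}-\delta\le Q\le9+\|y\|. \tag{14}$$
For $\|y\|\ge1/2$, the radial derivative of $Q$ is at least $\frac45\chi+h'\ge\frac45$, because the term containing $\chi'$ is nonnegative. For $\|y\|<1/2$, we have $\nabla_yQ=2(y-\mu)$. Thus
$$\|\nabla_yQ\|\le\eta\quad\Longrightarrow\quad Q\le\eta^2+\delta\le A^{-2}. \tag{15}$$

Suppose that $\|\nabla F\|\le\eta$ and $s\in[a,a+1]$. We show that $P_{a+1}\le P_a-1$. Then (13) gives $\partial_sF\le-1$, a contradiction. By symmetry we may take $a\in\{0,1,2\}$. Put $t=p(u)$.

For $a=0$, (14) gives $Q(v-\gamma(t),t)\le9+[u-v]+W(u)$, so $P_1\le P_0-1$.

For $a=1$, we have $\nabla_vF=c\,\nabla_yQ$ with $c\ge1$. By (15), $P_2-P_1=(A^2-1)Q-2\le-1$.

For $a=2$, let $v^*=\gamma(t+7)$. Lemma 3.2(a) gives $p(v^*)=t+1$. Since $\|\gamma'\|\le1/70$, we have $W(v^*)\le2$ and $[u-v^*]\le W(u)+1$. Hence
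$$P_3(u,v)=P_0(v,u)\le-20t+W(u)-15+A\|v-v^*\|.$$
For $y=v-\gamma(t)$ we have $v-v^*=y-\mu(t)$. By (14),
$$A\|y-\mu\|\le1+A^2\min\{\|y-\mu\|^2,\|y-\mu\|\}\le2+A^2Q.$$
Therefore $P_3\le P_2-1$. $\square$

**Lemma 3.4.** *On $\mathcal E$, the derivatives of each $F_i$ of orders $1,2,3$ are bounded by $\Lambda(1+B)$. Moreover, $F(0)-\inf F\le CT$, and at every point*
$$(\mathbb E_i|F_i-F|^q)^{1/q}\le\Lambda B\big(d_0^{-1/q}+k^{-1/2}\big).$$

*Proof.* The derivatives of orders $1,2,3$ of $p$, $\gamma$, $\omega$, $[\cdot]$ and $h$ are bounded by $\Lambda$. The function $\mu_i$ and its derivatives are bounded by $\Lambda(1+B)$. It enters $F_i$ linearly, multiplied by a compactly supported function of $y$. The chain rule gives the first claim.

Since $p\le6T+2$ and $A^2Q\ge-1$, we have $F\ge-CT$. Also $|p(0)|\le1$ and $\|\gamma(p(0))\|\le C2^I\le CT$, so $F(0)\le CT$.

At any point, $F_i-F=-2c\,\chi(y)\langle y,\mu_i(t)-\mu(t)\rangle$, where $c\in[0,A^2]$, $y$ and $t$ do not depend on $i$. This is a sum of at most $16(I+1)$ terms $\langle y',z_{i,j}-w_j\rangle$ with $\|y'\|\le\Lambda$. Each nonzero difference $z_{i,j}-w_j$ is a multiple of $\xi_{i,j}-\mathbb E_i\xi_{i,j}$ with factor at most $B$. The last claim follows from (11). $\square$

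### 3.3 The cost of discovering the curve

**Lemma 3.5.** *Let $N_0=\lfloor B^2/4\rfloor$. If a method makes fewer than $T(N_0+1)$ calls to the $F_i$, then, with probability at least $0.95$, its output $(u,v,s)$ satisfies $p(u),p(v)\le6T-6$.*

*Proof.* Given $N$ of the vectors $z_{1,j},\dots,z_{d_0,j}$, with $1\le N\le N_0$, the vector $w_j$ is Gaussian with covariance
$$\left(1-\frac{N(1+B^2/d_0)}{N+B^2}\right)\frac{I_k}k\succeq\frac{I_k}{2k}.$$
For $N=0$ the covariance is $I_k/k$. By successive conditioning, the same holds when the indices are chosen adaptively. A centered Gaussian gives the most mass to the centered ball, so any $y$ determined by the observations satisfies
$$\mathbb P(\|y-w_j\|\le1/4\mid\text{observations})\le\mathbb P(\chi^2_k\le k/8)\le e^{-k/2}, \tag{16}$$
where $\chi_k^2$ is a chi-squared variable.

Count the output as a last query, and split the queries into at most $T$ rounds of length $N_0+1$. Consider the following simulation. In round $a$, put $J=6(a-1)$ and reveal all $z_{i,j}$ with $j\le J$. When component $i$ is queried, reveal also $z_{i,J+1},\dots,z_{i,J+6}$, and answer using $F_i$ with $p$ replaced by $p_J$.

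The revealed vectors determine this answer. Indeed, $p_J\le J$, and for $t\le J$ the vector $\gamma(t)$ involves only indices up to $J$, while $\mu_i(t)$ involves only indices up to $J+6$.

Whenever a query is chosen, at most $N_0$ of the vectors $z_{i,j}$ have been revealed for each $j>J$. Apply (16) to every query, slot and index. Except with probability
$$T(N_0+1)\cdot32(I+1)\cdot6T\cdot e^{-k/2}\le0.05,$$
the parts $u$ and $v$ of each query miss all of $J+1,\dots,6T$, for the $J$ of its round. On this event, Lemma 3.2(b) shows by induction that the simulated and actual runs coincide. It also gives $p(u),p(v)\le6(T-1)$ at the output. $\square$

*Proof of Theorem 3.1.* We first pass from $d_0$ components to any $d\ge d_0$. Define the $i$-th new component as the average of $F_{\lceil d_0\theta\rceil}$ over $\theta\in((i-1)/d,i/d]$. This preserves the mean and the derivative bounds. By Jensen's inequality it also preserves the moment bound. Each new call can be answered with two old calls.

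Choose $\Lambda_0=C\log^C(2+U+K)$ to dominate $1/\eta$, $70(I+1)$ and the factors in Lemma 3.4, for all $B\le U$ and $T\le1+K$. Set
$$B=\begin{cases}\big((U-1)/\Lambda_0^4\big)^{2/3}&\text{if }U-1\ge\Lambda_0^4,\\0&\text{otherwise,}\end{cases}\qquad X=\frac K{\Lambda_0^3\sqrt{1+B}},\qquad T=\max\{1,\lfloor X\rfloor\}.$$
Let $d_0=\max\{1,\lceil B^2\rceil,\lceil m^{q/2}\rceil\}$, omitting the last entry if $q=\infty$. Then $d_0\le d$ and $d_0^{-1/q}\le m^{-1/2}$.

Let $k=\lfloor n/(35(I+1))\rfloor$. The variables $(u,v,s)$ fit in $\mathbb R^n$, and we let the functions be constant in the remaining coordinates. The hypothesis on $n$ gives $k\ge m/\Lambda_0$. Since $\log d_0\le C\log(2+n+U)$, it also gives the lower bound on $k$ assumed after (11).

With $R=\Lambda_0\sqrt{1+B}$, define
$$f_i(x)=\Lambda_0R\,F_i(x/R).$$
On $\mathcal E$, Lemma 3.4 shows that the Hessians are $1$-Lipschitz and that
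$$(\mathbb E_i|f_i-f|^q)^{1/q}\le\Lambda_0^4B^{3/2}/\sqrt m\le V/\sqrt m=\nu.$$
Also, $\|\nabla F(x/R)\|>\eta$ implies $\|\nabla f(x)\|>1$.

If $X\ge1$, the initial gap is at most $\Lambda_0^3\sqrt{1+B}\,T\le K$. By Lemmas 3.3 and 3.5, for a method with fewer than $T(N_0+1)/2$ calls, the probability that $\mathcal E$ holds and the method fails is at least $0.9$.

If $X<1$, then $T=1$, and we use instead the functions
$$F_i(y)=\frac a2\|y\|^2-\chi(y)\langle y,z_{i,1}\rangle,\qquad y\in\mathbb R^k.$$
On $\mathcal E$ they obey the same bounds on third derivatives and value errors, and their mean has gap at most $2/a$. For large $a$, the rescaled gap is at most $K$, and $\|\nabla F(y)\|\le1/4$ forces $\|ay-w_1\|\le1/4$. By (16), the same conclusion holds.

In either case, some realization in $\mathcal E$ makes the method fail with probability at least $0.9$. Finally,
$$T\ge\frac{1+X}3,\qquad N_0+1\ge\frac{(1+B)^2}{16},\qquad(1+B)^{3/2}\ge\frac U{2\Lambda_0^4}.$$
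Hence $T(N_0+1)/2>(U^{4/3}+UK)/\Lambda$ when the constant in $\Lambda$ is large enough. $\square$

For $q>4/3$ we have $M=U^{4/3}$, so Theorems 2.4 and 3.1 give (3). For $q\le4/3$ and $\Delta\ge\nu\sqrt m$, we have $V\le K$. Then $M\le U^2\le U(1+K)$, and (3) follows again.

**Remark 3.6.** Lemma 3.5 remains valid if a call returns all derivatives of $F_i$ at the query point. Higher-order oracles therefore do not improve (3).

## 4 Final remarks

Under Lipschitz continuity of the component Hessians, a moment bound on function values can replace all accuracy conditions on derivatives. The resulting complexity is (3), and a subsampled CRM attains it up to logarithmic factors.

Three points remain open. The lower bound does not cover dimensions below a polylogarithmic threshold. For $1\le q\le4/3$ and $\Delta<\nu\sqrt m$, the two bounds agree in the term proportional to $\Delta$ but may differ in the cost of the first gradient. Finally, Algorithm 1 uses $L$, $\nu$ and $\Delta$, whereas the method in [9] adapts its regularization parameter; we do not know whether (3) can be attained without these inputs.
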